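# Breakdown Bounds for Regression by Residual Signs

Claude

*Autonomous unpublished manuscript*

The deepest regression of Rousseeuw and Hubert judges a fit by the regressors and the signs of its residuals. Under a linear conditional median model with a density, its breakdown value for added outliers tends to 1/3. We ask whether any criterion built from the same information can do better, where breakdown means that the set of maximizers can be made unbounded. For every such criterion with $p\ge2$ coefficients, we construct a distribution in the model at which the breakdown value, along a sequence of sample sizes, is at most $1/3+1/(3p+3)$ plus an arbitrarily small amount. This distribution depends on the criterion. It has finitely many design points, little mass on any hyperplane, and symmetric heteroskedastic errors. Hence no sign criterion guarantees 50% throughout the model, and as $p$ grows the best guarantee tends to that of the deepest regression. When outliers replace observations, the same holds with limit 1/4. For added outliers, a bound with limit 1/3 also holds at suitable fixed designs in general position. There the errors can be taken heteroskedastic gaussian if the criterion uses only the order type of the design. In simple regression the deepest line is not optimal: a two-stage sign criterion has asymptotic breakdown value at least 4/11 for added outliers, at every model whose regressor has no atoms.

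KEY WORDS: Breakdown value; Conditional median; Deepest regression; Heteroskedasticity; Moment curve; Monotone equivariance; Regression depth; Sign methods.

## 1. INTRODUCTION

This paper asks how robust a regression method can be when it sees only the signs of the residuals. The data are $Z_n=\{(\mathbf x_i,y_i);\ i=1,\dots,n\}$ with $\mathbf x_i\in\mathbb R^{p-1}$ and $p\ge2$. A fit $\theta\in\mathbb R^p$ is identified with the affine function $\theta(\mathbf x)=(\mathbf x,1)\theta'$, and its residuals are $r_i(\theta)=y_i-\theta(\mathbf x_i)$.

**Definition 1.** The *pattern* of $\theta$ is the multiset $\{(\mathbf x_i,\operatorname{sign}r_i(\theta))\}$. A **sign criterion** is any real function $\Phi$ of the pattern. The set of fits that maximize it is denoted by $T_\Phi(Z_n)$.

We require no continuity, invariance or computability, and $\Phi$ may depend on $n$ and on the design in any way.

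The regression depth of Rousseeuw and Hubert (1999) is a sign criterion. This is why the deepest regression is equivariant for monotone transformations of the response. Those authors set this property against the 50% breakdown value of least median of squares, which uses the sizes of the residuals. Their comparison does not say whether the value 1/3 belongs to regression depth in particular, or to the use of signs as such.

Section 2 fixes the model and recalls the breakdown value of the deepest regression. Section 3 shows that in simple regression the value 1/3 can be raised to at least 4/11, without changing the estimate at large uncontaminated samples.

Section 4 contains the main result. Over a model that allows discrete designs and heteroskedastic errors, no sign criterion can guarantee more than $1/3+1/(3p+3)$ against added outliers, or $1/4+1/(2p+2)$ against replaced observations. The deepest regression guarantees 1/3 and 1/4, up to the mass that the design puts on a hyperplane. It is therefore optimal up to a term of order $1/p$. That section also treats fixed designs in general position and gaussian errors.

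Section 5 relates these bounds to earlier work, and Section 6 lists what remains open. The proofs are in the Appendix.

## 2. SIGN CRITERIA AND BREAKDOWN

### 2.1 Examples

Regression depth can be written as
$$rdepth(\theta,Z_n)=\min_u\#\{i;\ u(\mathbf x_i)r_i(\theta)\ge0\},\tag{2.1}$$
where $u$ ranges over the affine functions that vanish at no $\mathbf x_i$. Other sign criteria are the simplicial regression depth (Rousseeuw and Hubert 1999) and the sign depths of Leckey et al. (2023).

Methods defined by a condition on the signs are included by taking $\Phi$ to be the indicator of that condition. This covers the line of Brown and Mood (1951) and the catline (Hubert and Rousseeuw 1998). It also covers $L^1$ regression with weights computed from the design, because its optimality condition involves only the pattern.

### 2.2 Breakdown at the model

We use both finite-sample breakdown values of Donoho and Huber (1983).

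**Definition 2.** The *addition breakdown value* $\varepsilon^+(\Phi,Z_n)$ is the smallest $m/(n+m)$ for which the union of the sets $T_\Phi(Z')$ is unbounded, where $Z'$ ranges over the data sets obtained by adding $m$ points to $Z_n$. The *replacement breakdown value* $\varepsilon^r(\Phi,Z_n)$ is the smallest $m/n$ for which this happens when $m$ points of $Z_n$ are replaced.

**Remark 1.** Breaking ties by a further function of the pattern yields another sign criterion, and so does restricting the search to fits through $p$ observations. For given data, a fit through $p$ observations with affinely independent $\mathbf x_i$ is determined by its pattern. A criterion that ranks these fits without ties thus has a single maximizer, and our upper bounds then concern that estimate itself. They do not cover rules that average tied fits or choose among them by residual size. Our lower bounds hold for those rules too.

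The *model* consists of all distributions $H$ of $(\mathbf x,y)$ such that, for some $\tilde\theta$,
$$P(y>\tilde\theta(\mathbf x)\mid\mathbf x)=P(y<\tilde\theta(\mathbf x)\mid\mathbf x)=\tfrac12 .\tag{2.2}$$
The law of the error $y-\tilde\theta(\mathbf x)$ may vary freely with $\mathbf x$. Let $\Delta=\Delta(H)$ be the supremum of the probabilities of hyperplanes in $\mathbf x$-space. A large $\Delta$ lowers the breakdown value of every regression equivariant estimator, so the case of interest is small $\Delta$.

**Theorem 1.** (a) If $Z_n$ is sampled from $H$ in the model, then almost surely
$$\liminf_n\varepsilon^+(rdepth,Z_n)\ge\frac{1-2\Delta}{3-2\Delta},\qquad \liminf_n\varepsilon^r(rdepth,Z_n)\ge\frac{1-2\Delta}{4}.$$

(b) If $H$ also has a density, then $\varepsilon^+(rdepth,Z_n)\to1/3$ almost surely. The same limit holds in probability, uniformly over fixed designs in general position and independent errors that have densities and median zero.

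This result is essentially known. The value 1/3 is due to Van Aelst and Rousseeuw (2000), following Donoho and Gasko (1992) in location. The drop to 1/4 under replacement was found for the Tukey median by Zhu, Jiao and Steinhardt (2020). We include the short proof to allow for $\Delta>0$.

## 3. SIMPLE REGRESSION

For $p=2$, regression depth compares the residual signs with functions that change sign at most once. When no line is very deep, it pays to allow three changes. Define the *imbalance*
$$B(\theta,Z_n)=\max_\sigma\sum_{i=1}^n\sigma(x_i)\operatorname{sign}r_i(\theta),$$
where $\sigma$ ranges over the $\pm1$-valued functions with at most three sign changes along the distinct $x_i$.

**Definition 3.** The **two-stage criterion** is
$$\Phi_2(\theta,Z_n)=\begin{cases}rdepth(\theta,Z_n)&\text{if }rdepth(\theta,Z_n)\ge4n/11,\\ -B(\theta,Z_n)&\text{otherwise.}\end{cases}$$

Since $B\ge0$, it selects the deepest lines if their depth is at least $4n/11$, and the least imbalanced lines otherwise.

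**Theorem 2.** Let $p=2$ and let $Z_n$ be sampled from $H$ in the model. Almost surely, $T_{\Phi_2}(Z_n)$ is the set of deepest lines for all large $n$, and
$$\liminf_n\varepsilon^+(\Phi_2,Z_n)\ge\frac4{11}-2\Delta .\tag{3.1}$$

The proof shows that outliers can keep every line below relative depth 4/11 only by clearly outnumbering the good points on an interval of $x$-values, or on the complement of one. Too few outliers then remain elsewhere to make a distant line look balanced.

## 4. MULTIPLE REGRESSION

### 4.1 An upper bound for all sign criteria

A gain like that of Theorem 2 must vanish as the dimension grows.

**Theorem 3.** Let $p\ge2$, let $\Phi$ be any sign criterion, and let $\delta>0$.

(a) There is a distribution $H$ in the model with $\Delta(H)\le\delta$ whose samples satisfy, almost surely,
$$\liminf_n\varepsilon^+(\Phi,Z_n)\le\frac13+\frac1{3(p+1)}+\delta .\tag{4.1}$$

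(b) There is a distribution $H$ in the model with $\Delta(H)\le\delta$ whose samples satisfy, almost surely,
$$\liminf_n\varepsilon^r(\Phi,Z_n)\le\frac14+\frac1{2(p+1)}+\delta .\tag{4.2}$$

In both cases $\mathbf x$ takes finitely many values. Given $\mathbf x$, the error has a symmetric density with bounded support that is positive near zero.

Let $\varepsilon^+(\Phi,H)$ be the largest constant that is almost surely a lower bound for $\liminf_n\varepsilon^+(\Phi,Z_n)$. The best guarantee that a sign criterion can offer is
$$b_p^+=\lim_{\delta\downarrow0}\ \sup_\Phi\ \inf_{H:\,\Delta(H)\le\delta}\varepsilon^+(\Phi,H),$$
where $H$ ranges over the model. Define $b_p^r$ likewise. Theorems 1 to 3 give the following.

**Corollary.** For all $p\ge2$,
$$\frac13\le b_p^+\le\frac{p+2}{3p+3},\qquad \frac14\le b_p^r\le\frac{p+3}{4p+4}.$$
In particular $b_p^+\to1/3$ and $b_p^r\to1/4$. In simple regression, $4/11\le b_2^+\le4/9$.

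Both upper bounds are below 1/2 for every $p\ge2$. At $p=1$ the formulas give 1/2, the breakdown value of the median.

### 4.2 Why one third

Here is the idea of the proof. Since $\Phi$ is arbitrary, all we know about it is that it has a maximum on each finite set. We therefore look for a finite family of patterns with the following property. Each member can be given to an arbitrarily distant fit by contaminating a sample from the model, in such a way that all fits of moderate size also have their patterns in the family. Applied to the member that $\Phi$ ranks highest, this forces breakdown.

Put the design on the moment curve $(t,t^2,\dots,t^{p-1})$, so that fits are polynomials of degree below $p$. Roughly, a pattern belongs to the family if two thirds of the signs agree at each design point, and the majority sign changes at most $p+1$ times. Reversing the majority on one arc, of relative length at most $1/(p+1)$, gives the signs of a polynomial $f$.

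Now let the errors be concentrated near $\pm g$, where $g$ is a small perturbation of $f$ whose $p$-th derivative is positive. Place the outliers far away on the side of $f$. Outside the arc the data then form three equal layers, and the majority sign at any fit is decided by the middle layer $g$. No fit crosses $g$ more than $p$ times, so the family reproduces itself. The outer layer of outliers costs 1/3, and the arc costs a further $1/(3p+3)$.

### 4.3 Designs in general position and gaussian errors

The limit 1/3 does not depend on ties among the $\mathbf x_i$. For a natural class of criteria it does not depend on bimodal errors either.

**Definition 4.** A sign criterion is **order invariant** if its value stays the same when the $\mathbf x_i$ are moved, keeping the residual signs and the signs of all $p\times p$ determinants of the vectors $(\mathbf x_i,1)$.

Regression depth, simplicial regression depth and $\Phi_2$ are order invariant.

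**Theorem 4.** Let $p\ge2$, let $\Phi$ be any sign criterion, and let $\delta>0$.

(a) There are arbitrarily large $n$, fixed points $\mathbf x_1,\dots,\mathbf x_n$ in general position, and independent responses $y_i$ with strictly positive densities symmetric about zero, such that outside an event of probability at most $\delta$,
$$\varepsilon^+(\Phi,Z_n)\le\frac13+\frac2{3(p+1)}+\delta .\tag{4.3}$$

(b) If $\Phi$ is order invariant, one can take $y_i\sim N(0,v_i)$ for suitable variances $v_i$.

The design and the error distributions depend on $\Phi$, $\delta$ and $n$. By Theorem 1(b), the deepest regression attains 1/3 uniformly over all such choices.

## 5. DISCUSSION

The general upper bounds on the breakdown value come from equivariance (Rousseeuw and Leroy 1987; Davies and Gather 2005). They give about 1/2 when $\Delta$ is small, and least trimmed squares attains this (Rousseeuw 1984; Müller 1995). Smaller bounds are known for estimators of a prescribed form, such as generalized M-estimators (Maronna, Bustos and Yohai 1979; Martin, Yohai and Zamar 1989). Theorem 3 restricts only the information used to judge a fit. We know of no earlier bound below 1/2 for this whole class at samples from the model. The 50% breakdown value of the deepest projection regression (Zuo 2021) does not conflict with it, since that depth uses residual sizes.

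The closest earlier argument is in Section 8 of Rousseeuw and Hubert (1999). They note that estimators depending only on the ordering structure have breakdown value $1/(p+1)$ at special configurations, because one of $p+1$ subsets can be sent away. The moment curve and the sacrificed arc are taken from their paper. Their configurations are far from linear, however, and at the model the deepest regression does much better. The new step is to hide such a configuration in the middle layer of a contaminated sample from the model, and to close the resulting family of patterns.

The counting of sign changes below is standard in the theory of Tchebycheff systems (Karlin and Studden 1966). The fixed point step in the proof of Theorem 2 adapts the idea by which Amenta et al. (2000) and Mizera (2002) proved that a fit of depth $n/(p+1)$ always exists.

## 6. FURTHER DEVELOPMENTS

We have not determined $b_p^+$ for any fixed $p\ge2$, and we do not know whether it exceeds 1/3 for $p\ge3$.

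Our upper bounds concern guarantees over the model. They do not say what a sign criterion can achieve as $n\to\infty$ at one fixed distribution with a strictly positive density, or under homoskedastic errors. They also leave open the case of estimators that inspect the patterns of all fits jointly, instead of scoring each fit by its own pattern.

## APPENDIX

### Proof of Theorem 1

Let $\nu$ be the largest number of $\mathbf x_i$ on a hyperplane. There is an $R_0$, depending only on $Z_n$, such that every $\theta$ with $\|\theta\|>R_0$ satisfies $\theta(\mathbf x_i)r_i(\theta)<0$ for all $\mathbf x_i$ outside some hyperplane. (Otherwise take a sequence of counterexamples along which $\theta/\|\theta\|$ converges.) Call these fits *far*. Taking $u$ close to $\theta$ in (2.1) shows that a far fit has depth at most $\nu$.

By the uniform law of large numbers of Vapnik and Chervonenkis (1971), almost surely $\nu\le(\Delta+o(1))n$ and $rdepth(\tilde\theta,Z_n)\ge n/2-o(n)$. Adding a point raises each depth by 0 or 1. Hence no far fit is deepest after $m$ additions if $\nu+m<rdepth(\tilde\theta,Z_n)$, or after $m$ replacements if $\nu+2m<rdepth(\tilde\theta,Z_n)$. This proves (a).

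For a fixed design in general position, $\nu=p-1$. The bound on $rdepth(\tilde\theta,Z_n)$ then holds uniformly in probability by Hoeffding's inequality, since the functions $u$ yield only $O(n^{p-1})$ sign vectors.

For the upper bound in (b), add $m=\lfloor(n+p)/2\rfloor+1$ copies of a point $(\mathbf x_0,y_0)$ with $\mathbf x_0$ outside the convex hull of the design. A fit through this point has depth at least $m$. Any other fit has depth at most $(n+p)/2$, because $u$ can take either constant sign on the design together with either sign at $\mathbf x_0$, and almost surely at most $p$ residuals vanish. Now let $y_0\to\infty$. ∎

### Proof of Theorem 2

The first assertion follows from $rdepth(\tilde\theta,Z_n)\ge n/2-o(n)$.

For the second, assume $\tilde\theta=0$. Almost surely, the numbers of positive and negative $y_i$ with $x_i$ in an interval differ by $o(n)$, uniformly over intervals. Put $d=4/11$ and fix $\zeta>0$. Add $m\le(d-2\Delta-\zeta)N$ points, where $N=n+m$, and call the result $Z'$. Let $\nu$ and the far fits be defined by $Z_n$ as above.

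For large $n$, a far fit has depth at most $m+\nu<dN$ in $Z'$. So we are done if some fit has depth at least $dN$. Assume that none has. Write $b(S)$ and $a(S)$ for the numbers of added and original points with $x_i\in S$. We claim that some set $S$, an interval or the complement of one, satisfies
$$b(S)-a(S)\ge N/11-2\nu-o(n).\tag{A.1}$$

If one $x$-value carries at least $(1-2d)N=3N/11$ points of $Z'$, take $S$ to be that value. Suppose there is no such value. Choose one $u$ for each sign vector occurring in (2.1) for $Z'$. The sets
$$O_u=\{\theta;\ \#\{i;\ u(x_i)r_i(\theta)\ge0\}<dN\}$$
are open and cover $\mathbb R^2$. Take a subordinate partition of unity $\psi_u$, and put $V(\theta)=\sum_u\psi_u(\theta)u$.

On a sufficiently large circle, $\theta(x_i)r_i(\theta)<0$ holds except at one $x$-value, hence for more than $2dN$ points. Suppose that $V(\theta)$ is a negative multiple of $\theta$ somewhere on this circle. Then $-\theta$ is a nonnegative combination of two functions $u,u'$ with $\theta\in O_u\cap O_{u'}$. Each of those points therefore has $u(x_i)r_i>0$ or $u'(x_i)r_i>0$, which allows fewer than $2dN$ points. This is a contradiction, so by Brouwer's theorem $V$ has a zero $\theta^*$.

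Thus $0$ is in the convex hull of three functions $u_1,u_2,u_3$ with $\theta^*\in O_{u_l}$ for each $l$. No two are negative multiples of each other, since $2d<1$. Hence they positively span $\mathbb R^2$, and exactly two of them agree in sign at each $x_i$. Let $\sigma(x_i)$ be that sign. Put $S_1=\{x;\ u_2(x)u_3(x)>0\}$ and define $S_2,S_3$ likewise. These sets partition the design.

With $s_i=-\operatorname{sign}r_i(\theta^*)$ we have $\sum_i s_i\operatorname{sign}u_l(x_i)>(1-2d)N$ for each $l$. Averaging two of these inequalities gives
$$\sum_{x_i\in S_l}\sigma(x_i)s_i>(1-2d)N\qquad(l=1,2,3).\tag{A.2}$$
So each $S_l$ holds more than $(1-2d)N$ points, and therefore fewer than $(4d-1)N$.

After relabelling, $-\theta^*$ is a nonnegative combination of $u_2$ and $u_3$, so $\sigma\theta^*\le0$ on $S_1$. Every original point in $S_1$ with $\sigma(x_i)y_i>0$ then has $\sigma(x_i)s_i=-1$. The original points thus contribute at most $o(n)$ to (A.2) for $l=1$, and $b(S_1)\ge(1-2d)N-o(n)$. It follows that
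$$b(S_1)-a(S_1)\ge2(1-2d)N-(4d-1)N-o(n)=N/11-o(n),$$
which proves (A.1).

Finally let $\theta$ be far. In the definition of $B$ use $-\operatorname{sign}\theta$ outside $S$, and the better of $\pm\operatorname{sign}\theta$ on $S$, counting a root of $\theta$ as positive. This function has at most three changes, and $S$ contributes a nonnegative amount. Hence
$$B(\theta,Z')\ge(n-a(S))-2\nu-(m-b(S))\ge\tfrac{12}{11}N-2m-4\nu-o(n)\ge m+3\zeta N-o(n).$$
Since $B(0,Z')\le m+o(n)$, no far fit maximizes $\Phi_2$ when $n$ is large. ∎

### Sign changes on the moment curve

Take *sites* $t_1<\dots<t_M$ with $M\ge4p$, and design points $(t_j,\dots,t_j^{p-1})$. A hyperplane contains at most $p-1$ of these points. Fits are polynomials of degree below $p$, and we write $\theta_j=\theta(t_j)$.

Extend each $\sigma\in\{-1,0,1\}^M$ to all integers by
$$\sigma_{j+M}=(-1)^{p-1}\sigma_j .\tag{A.3}$$
A *refinement* of $\sigma$ replaces some zeros by $\pm1$, respecting (A.3), and a *filling* replaces all of them. Let $c(\sigma)$ be the largest number of sign changes per period in a filling.

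If a filling has $v$ changes among $M$ consecutive indices, its number of changes per period is the member of $\{v,v+1\}$ with the parity of $p-1$. So the inequalities $c\le p-1$ and $c\le p+1$ can be checked on $v$. Moreover, a nonzero $\sigma$ has at most $c(\sigma)$ zeros per period, since each zero can be filled opposite to its predecessor. The zero vector has $c>p+1$.

An *arc* is a set of consecutive indices, possibly empty. A *template* is a pair $(\tau,A)$ in which $c(\tau)\le p-1$, the arc $A$ has at most $M/(p+1)+p+1$ indices, and $\tau$ is constant and nonzero on $A$.

We may *rotate* the sites. For $t_j<a<t_{j+1}$, the map
$$(t,y)\mapsto\left(\frac1{a-t},\ \frac{y}{(a-t)^{p-1}}\right)\tag{A.4}$$
acts on fits as an invertible linear map. It puts the sites in the order $j+1-M,\dots,j$ and changes signs according to (A.3). We can thus assume that a given arc consists of the last sites, while always evaluating $\Phi$ in the original coordinates. The responses at each site are multiplied by a nonzero constant, so symmetric or gaussian errors remain so.

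**Lemma 1.** (a) If $c(\tau)\le p-1$, some fit $f$ has $\operatorname{sign}f_j=\tau_j$ for all $j$.

(b) There is a constant $C\ge1$, depending on the sites, with the following property. Let $\eta>0$ and let $u$ be a fit with $\max_j|u_j|>C\eta$. Put $\pi_j=\operatorname{sign}u_j$ if $|u_j|>\eta$, and $\pi_j=0$ otherwise. Then $c(\pi)\le p-1$.

*Proof.* (a) Put a simple root at each zero of $\tau$. Between consecutive nonzero entries, add one more root, away from the sites, if their signs require it. The number of roots equals the largest number of changes of a filling on $1,\dots,M$, which is at most $p-1$.

(b) Otherwise there are sites $j_0<\dots<j_p$ and a sign $e$ with $e(-1)^lu_{j_l}\ge-\eta$ for all $l$. The $p$-th divided difference of $u$ vanishes, so a combination of these $p+1$ numbers with positive coefficients is zero. Each of them is therefore $O(\eta)$. By interpolation so are all $u_j$, with a constant depending only on the sites. ∎

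**Lemma 2.** If $c(\sigma)\le p+1$, there is a template $(\tau,A)$ with $\tau=\sigma$ outside $A$.

*Proof.* If $c(\sigma)\le p-1$, take $A$ empty. Otherwise take a filling with $p+1$ changes. Its shortest run of equal signs has at most $M/(p+1)$ indices. Extend this run over the adjacent zeros of $\sigma$ to obtain $A$. Then $A$ has the allowed size, and $\sigma$ is nonzero at both neighbors of $A$. On $A$, let $\tau$ take the value of the left neighbor.

Between the two neighbors the chosen filling has at least two changes. There $\tau$ has at most one, with the same parity, and hence at least two fewer. Any filling of $\tau$ becomes a filling of $\sigma$ when the chosen values on $A$ are restored. So $c(\tau)\le c(\sigma)-2$. ∎

A *band* is a sequence of nondegenerate compact intervals $I_1,\dots,I_M$ such that all $p$-th divided differences of all selections $y_j\in I_j$ have the same strict sign. For a fit $\theta$, put $\rho_j(\theta)=1$, $0$ or $-1$ according as $\theta_j$ is above, in or below $I_j$.

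**Lemma 3.** (a) Let $A$ be a final arc. If $\sigma$ refines $\rho(\theta)$ outside $A$ and is constant and nonzero on $A$, then $c(\sigma)\le p+1$.

(b) For every fit $f$ and every $\eta>0$ there is a band with $I_j\subset[f_j-\eta,f_j+\eta]$.

(c) Let $\tau\in\{-1,1\}^M$ have at most $p-1$ changes, and let $\kappa>1$. There are sites, and numbers $g_j$ of sign $\tau_j$, such that the intervals with endpoints $g_j/\kappa$ and $\kappa g_j$ form a band.

*Proof.* (a) Suppose that a filling of $\rho(\theta)$ alternates on $p+2$ sites. Select $y_j\in I_j$, with $y_j=\theta_j$ wherever $\rho_j=0$. Then $\theta_j-y_j$ alternates weakly on these sites. Its divided differences on the first $p+1$ and on the last $p+1$ of them have opposite weak signs. But they are the negatives of those of $y$, a contradiction. So a filling of $\sigma$ has at most $p$ changes before $A$, and at most $p+1$ on $1,\dots,M$.

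(b) The values $f_j+\lambda t_j^p$ have all $p$-th divided differences equal to $\lambda$. Take $\lambda>0$ small, and then sufficiently short intervals around these values.

(c) Let $q_j$ be the number of changes in $\tau_1,\dots,\tau_j$, and put $g_j=\tau_jt_j^{q_j-1/2}$. Starting from $t_1=1$, we choose the sites one at a time so that the following holds: for every $r\ge q_j$, all $r$-th divided differences of selections on the first $j$ sites have sign $\tau_1(-1)^r$.

Differences that do not involve $t_j$ are covered by induction. One that does has the sign of $y_j-Q(t_j)$, where $Q$ is the polynomial of degree below $r$ through the other $r$ points. If $r=q_j$, then $y_j$ dominates as $t_j\to\infty$, and its sign is $\tau_j=\tau_1(-1)^r$. If $r>q_j$, the leading coefficient of $Q$ is an earlier divided difference of order $r-1\ge q_j$. It has sign $\tau_1(-1)^{r-1}$ and is bounded away from zero by compactness. So $-Q(t_j)$ dominates and has the required sign. Both estimates are uniform over the selections, so a large $t_j$ will do. Finally take $r=p$. ∎

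### Proof of Theorem 3

Fix $M\ge4p$ sites and $0<\beta<1/12$. Put $\alpha=1/3$ for part (a) and $\alpha=1/4$ for part (b). For large $L$ let
$$k=\lfloor(\alpha+\beta)L\rfloor,\qquad k'=\lfloor(\alpha-\beta)L\rfloor .$$
Every contaminated data set will have exactly $L$ observations at each site, with distinct responses. The pattern of a fit is then a *table* $s$. It gives the numbers $s_j^+$, $s_j^0\le1$ and $s_j^-$ of observations below, on and above the fit at site $j$. Put $\sigma_j(s)=\pm1$ if $s_j^\pm\ge L-k$, and $\sigma_j(s)=0$ if neither holds. In the last case $s_j^+\ge k$ and $s_j^-\ge k$.

*Step 1: The family.* Call $s$ *admissible* if there is a template $(\tau,A)$ with
$$\sigma_j(s)=\tau_j\quad(j\notin A),\qquad s_j^{\tau_j}\ge k'\quad(j\in A).\tag{A.5}$$
For each $L$ there are finitely many admissible tables, and the table with all $s_j^+=L$ is one of them. Let $s^*$ maximize $\Phi$ among them. The set of templates is finite and does not depend on $L$. So one template $(\tau,A)$ satisfies (A.5) for $s^*$ for infinitely many $L$. From now on we use only those $L$.

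Rotate so that $A$ is final. Call $j$ a *zero site* if $\tau_j=0$, and *ordinary* if $j\notin A$ and $\tau_j\ne0$. There are at most $p-1$ zero sites. At the other sites we describe the construction for $\tau_j=1$; it is mirrored when $\tau_j=-1$.

*Step 2: The distribution.* Take $f$ from Lemma 1(a), and put $\gamma=\frac12\min\{|f_j|;\ \tau_j\ne0\}$. Choose $0<\eta<\gamma/C$ and a band as in Lemma 3(b). At an ordinary site, $I_j$ then lies above zero.

Let $\tilde\theta=0$. At an ordinary site, give $y$ a symmetric density that is positive on $[-\max I_j,\max I_j]$, vanishes elsewhere, and puts mass $1/2-\beta$ on $I_j$. At all other sites let $y$ be uniform on $(-\gamma,\gamma)$.

For (a), give site $j$ probability proportional to $w_j$, where $w_j=2/3-\beta$ at ordinary sites, $w_j=1/3-\beta$ on $A$, and $w_j=0$ at zero sites. Take $n=\lfloor(1-\beta)L\sum_jw_j\rfloor$. For (b), make the sites equally likely and take $n=ML$. In both cases $H$ does not depend on $L$, and $\Delta(H)=O(p/M)$.

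*Step 3: The inner points.* We turn the sample into a set of *inner* points with these properties:

- An ordinary site has $L-k$ inner points. None is above $I_j$, at most $k$ are below $I_j$, and at least $k'$ are negative.
- A site in $A$ has $k'$ inner points, all in $(-\gamma,\gamma)$.

By the strong law of large numbers, the following recipes almost surely work for all large $L$.

For (a), keep the whole sample. Site $j$ has $((1-\beta)w_j+o(1))L$ points, which is fewer than required. At ordinary sites the bounds involving $k$ and $k'$ hold because
$$(\tfrac12+\beta)(1-\beta)(\tfrac23-\beta)<\tfrac13+\beta,\qquad \tfrac12(1-\beta)(\tfrac23-\beta)>\tfrac13-\beta .$$

For (b), keep $k'$ negative points and $\lfloor(1/2-2\beta)L\rfloor$ points of $I_j$ at each ordinary site. Keep $k'$ points at each site of $A$, and discard all other points.

In both cases, complete the counts with new points, placed in $I_j$ at ordinary sites and in $(-\gamma,\gamma)$ on $A$. The final data set will have $ML$ points. The fraction of them not taken from the sample is at most
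$$\frac13+2\beta+\frac{|A|}{3M}+\frac pM+o(1)\qquad\text{or}\qquad\frac14+3\beta+\frac{|A|}{2M}+\frac pM+o(1)\tag{A.6}$$
in cases (a) and (b) respectively.

*Step 4: A distant fit with table $s^*$.* Fix $R>0$. Call a response *remote* if its absolute value exceeds those of all inner points, of all points of the band, and of all $\theta_j$ with $\|\theta\|\le R$. Let $f^0$ be a fit through the midpoints of $I_j$ at the zero sites. Put $\theta^*=f^0+\Lambda f$, with $\Lambda$ so large that $\|\theta^*\|>R$, and that $\theta_j^*$ is remote with sign $\tau_j$ whenever $\tau_j\ne0$.

At a site with $\tau_j=1$, all inner points lie below $\theta^*$. By (A.5) there are at most $s_j^{*+}$ of them. We can therefore complete the site to $L$ points, using positive remote responses, so that $\theta^*$ has the counts prescribed by $s^*$.

At a zero site, place $k$ remote points of each sign and $L-2k$ points in $I_j$. Since $s_j^{*\pm}\ge k$, the latter can be arranged around the midpoint so as to give the prescribed counts. Now $\theta^*$ has table $s^*$.

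*Step 5: Every fit with $\|\theta\|\le R$ has an admissible table.* Let $s$ be its table and $\sigma=\sigma(s)$. At a site outside $A$, at most $k$ observations lie on either side of $I_j$. Hence $\sigma$ refines $\rho(\theta)$ outside $A$. A site in $A$ has $L-k'\ge L-k$ remote points on the side $\tau_j$, so $\sigma=-\tau$ on $A$. Put $u=\theta-f$.

Suppose first that $\max_j|u_j|<\gamma$. Then $\tau_j\theta_j>\gamma$ whenever $\tau_j\ne0$. So at every site, including the zero sites, at least $k'$ observations lie strictly on each side of the fit. Lemma 3(a) gives $c(\sigma)\le p+1$, and the template provided by Lemma 2 satisfies (A.5).

Suppose next that $\max_j|u_j|\ge\gamma$. The vector $\pi$ of Lemma 1(b) has $c(\pi)\le p-1$. Outside $A$ it is refined by $\rho(\theta)$, and hence by $\sigma$. There are two cases.

- Suppose that $A$ is empty, or that $\pi_j\ne\tau_j$ for some $j\in A$. Then every filling of $\sigma$ is a filling of $\pi$, or arises from one by spreading the value $-\tau_j$ from that index over all of $A$. This adds no sign changes. So $c(\sigma)\le p-1$, and $(\sigma,\emptyset)$ satisfies (A.5).
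- Suppose that $A$ is nonempty and $\pi=\tau$ on $A$. Then $\tau_j\theta_j>2\gamma$ on $A$, so $s_j^{\tau_j}\ge k'$ there. The vector equal to $\tau$ on $A$ and to $\sigma$ elsewhere refines $\pi$. Together with $A$ it is a template satisfying (A.5).

*Step 6: Conclusion.* By Steps 4 and 5, no fit with $\|\theta\|\le R$ has a larger value of $\Phi$ than $\theta^*$. So some maximizer has norm greater than $R$. The number of contaminating points does not depend on $R$, and hence (A.6) bounds the breakdown value. Since $|A|/M\le1/(p+1)+(p+1)/M$, it remains to take $\beta$ small and $M$ large. ∎

### Proof of Theorem 4

Take $M=KL$ sites, divided into $K$ blocks of $L$ consecutive sites. Let $0<\beta<1/12$ and $k=\lfloor(1/3+\beta)L\rfloor$. The contaminated data will have one observation per site, so a pattern is a vector with entries $s_j=\operatorname{sign}(\theta_j-y_j)$.

Given a template $(\tau,A)$, call $j\notin A$ an *exception of type* $e=\pm1$ if $\tau_j=e\ne s_j$. Types are read in the original coordinates. Call $s$ admissible if, for some template, every block has at most $k$ exceptions of each type. Let $s^*$ maximize $\Phi$ among the admissible vectors, with template $(\tau,A)$. Rotate so that $A$ is final.

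For (a), use Lemmas 1(a) and 3(b) to choose a band such that $I_j$ lies strictly on the side $\tau_j$ of zero whenever $\tau_j\ne0$.

For (b), all increasing choices of sites give the same determinant signs. So $s^*$ and its template can be chosen before the sites. We then take the rotated sites and the band from Lemma 3(c), applied to a filling of $\tau$. After a translation, these sites are the image under (A.4) of sites in the original order.

Call a block *regular* if it misses $A$ and $\tau$ is constant and nonzero on it. For $L>p$ there are at least $Kp/(p+1)-2p-1$ regular blocks. In each of them choose $L-k$ sites that are not exceptions of $s^*$. These $n$ sites form the design, which is in general position.

Give the responses at these sites independent, symmetric, strictly positive densities with mass at least $1-\delta/(2M)$ on $I_j\cup(-I_j)$. In case (b), the law $N(0,g_j^2)$ will do if $\kappa$ is large enough. The number of responses of sign $-\tau_j$ in a regular block is binomial with parameters $L-k$ and $1/2$, and $k/(L-k)$ has a limit above $1/2$. So for fixed $K$ and large $L$, with probability at least $1-\delta$, all responses lie in $I_j\cup(-I_j)$ and at most $k$ per block lie in $-I_j$. Assume this event.

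Fix $R$, and take $\theta^*=f^0+\Lambda f$ as in Step 4 above. It has the signs $s_j^*$ at all design sites. Add one observation at every other site, as follows.

- On $A$ and at the exceptions, use a remote response of sign $\tau_j$, placed so that $\theta^*$ has sign $s_j^*$.
- At the remaining sites, use a response in $I_j$. At the zeros of $\tau$, place it so that $\theta^*$ has sign $s_j^*$.

Then $\theta^*$ has pattern $s^*$.

Let $\|\theta\|\le R$, with pattern $s$. Put $\sigma=\rho(\theta)$ outside $A$ and $\sigma=-\tau$ on $A$. Then $s=\sigma$ on $A$, and $c(\sigma)\le p+1$ by Lemma 3(a). Outside $A$, the relation $\sigma_j=e\ne s_j$ requires $y_j$ to lie outside $I_j$ on the side $e$. Such a site is either an exception of $s^*$ of type $e$, or a design site with $\tau_j=-e$ and $y_j\in-I_j$.

For a given $e$ the two kinds cannot occur in the same block, because $\tau$ is constant on regular blocks. Each kind occurs at most $k$ times per block. Hence the template provided by Lemma 2 makes $s$ admissible.

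As in Step 6, the added points cause breakdown. Their fraction is at most
$$1-\left(\frac23-\beta\right)\left(\frac p{p+1}-\frac{2p+1}K\right).$$
This gives (4.3) for small $\beta$ and large $K$, and $n\to\infty$ as $L\to\infty$. ∎
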